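# ABOUT THE DEVIATIONS OF THE DISCRETIZED MAXIMUM LIKELIHOOD ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgé (2018) stated a non-asymptotic deviation bound, in Hellinger distance, for the estimator which maximizes the likelihood over a finite net. His argument combines a perturbation bound for likelihood ratio tests with a decomposition of the net into slices. We show that both can be dispensed with: Hölder's inequality and one integral suffice, and they give better constants. We also obtain the bound on the whole announced range of deviations, the lower part of which is not reached by the original argument.

## 1 Introduction

Suppose that we observe i.i.d. random variables $X_1,\dots,X_n$ whose density $p^\star$ with respect to a measure $\mu$ is only known to lie in some model $\mathcal M$. The likelihood may be hard to study on $\mathcal M$ and need not even have a maximum there. One remedy is to maximize it over a finite set $\mathcal M_\eta$ of densities which approximates $\mathcal M$ within $\eta$. Theorem 1 of Birgé (2018) asserts that, if $\mathcal M_\eta$ is well chosen, the error of the resulting estimator is of order $\eta$, with explicit sub-Gaussian tails.

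Our aim is to give a simpler proof of this theorem, under the same assumptions. Section 2 fixes the notation and discusses earlier work. Section 3 contains the only probabilistic inequality that we need. In Section 4 we state the theorem and deduce from this inequality, in a few lines, everything that the original argument establishes. The remaining deviations are treated in Section 5 by the same inequality. No result is borrowed from the papers that we cite.

## 2 The discretized Maximum Likelihood Estimator

### 2.1 The framework

Integrals of functions on the observation space are taken with respect to $\mu$, which we may suppose $\sigma$-finite. For two densities $p$ and $q$, the Hellinger distance and the $\chi^2$-divergence are given by

$$h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq},\qquad \chi^2(p,q)=\int_{q>0}\frac{p^2}{q}-1 .$$

The second formula applies when $p\cdot\mu\ll q\cdot\mu$, and $\chi^2(p,q)=+\infty$ otherwise. For any integrable function $f\geqslant0$ we set

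$$L_f(x_1,\dots,x_n)=\prod_{i=1}^nf(x_i),\qquad\text{so that}\qquad\int L_f\,d\mu^{\otimes n}=\Big(\int f\Big)^n\leqslant e^{\,n(\int f-1)}. \tag{1}$$

A Maximum Likelihood Estimator (MLE) on $\mathcal M_\eta$ is any maximizer $\widehat p_n$ of $q\mapsto L_q(X_1,\dots,X_n)$ over $\mathcal M_\eta$.

### 2.2 About earlier proofs

Since $p^\star$ need not belong to $\mathcal M_\eta$, the MLE is only known to beat some approximation $t\in\mathcal M_\eta$ of $p^\star$. Birgé (2018) bounds, for each $q$, the probability under $p^\star$ that $q$ beats $t$ (his Proposition 1). He then adds up these bounds over geometric slices around $t$.

The deviations in his theorem are indexed by $z\geqslant\sqrt3\,b/2$, with $b$ as in Assumption 1 below. However, in the version that we cite, his inequality (15) is established for $h(q,t)\geqslant b\eta$ and is then applied, in his (16), whenever $h(q,t)\geqslant z\eta$. As written, the argument therefore only covers $z\geqslant b$.

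We shall compare both $q$ and $t$ with $p^\star$, and the tools for doing so are classical. Controlling $L_{p^\star}/L_t$ by a $\chi^2$-type moment is familiar from the work of Wong and Shen (1995) on sieves. Sums of Hellinger affinities over a countable model are used by Barron and Cover (1991), Zhang (2006) and Brinda and Klusowski (2018). Theorem II.3 and Corollary II.6 of the last paper are the results closest to our inequality (4) that we know of. Lemma 1 is a form of the bound of Gallager (1965) on decoding errors, in the Duman–Salehi variant which involves an auxiliary product measure; see Shamai and Sason (2002). Lemma 2 is a standard integration by parts. Our contribution is the choice of the functions and exponents which make these tools yield Birgé's theorem, with its constants and on its whole range.

## 3 The MLE on a finite set of densities

Let us write $s=p^\star$ and fix $t\in\mathcal M_\eta$ with $\chi^2(s,t)<+\infty$. After a modification on a null set, $s$ vanishes wherever $t$ does. We set $w=s^2/t$ on $\{t>0\}$ and $w=0$ elsewhere, so that

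$$s^2=tw\qquad\text{and}\qquad\int w=1+\chi^2(s,t).$$

**Lemma 1.** *Let $\mathcal Q\subset\mathcal M_\eta$ and $k,l,\lambda>0$. Let $v$ and $f_q$, $q\in\mathcal Q$, be nonnegative integrable functions such that*

$$f_q^{\,k}\,v^{\,l}\geqslant s^{k+l}\,(q/t)^\lambda\quad\text{on }\{s>0\}. \tag{2}$$

*Then*

$$\mathbb P[\widehat p_n\in\mathcal Q]^{k+l}\leqslant\Big(\sum_{q\in\mathcal Q}e^{\,n(\int f_q-1)}\Big)^{k}\,e^{\,ln(\int v-1)}. \tag{3}$$

*Proof.* Let $B$ be the set of samples for which $L_s>0$ and $L_q\geqslant L_t$ for some $q\in\mathcal Q$. Then $\mathbb P[\widehat p_n\in\mathcal Q]\leqslant\int_BL_s\,d\mu^{\otimes n}$. Taking the product of (2) over the $n$ coordinates gives

$$L_s\leqslant\Big(\sum_{q\in\mathcal Q}L_{f_q}\Big)^{k/(k+l)}L_v^{\,l/(k+l)}\quad\text{on }B .$$

We conclude by Hölder's inequality and (1). □

The identity $(\sqrt{qs})^2\,w=s^3(q/t)$ is an instance of (2), with $k=2$ and $l=\lambda=1$. Hence, for any $\mathcal Q\subset\mathcal M_\eta$,

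$$\mathbb P[\widehat p_n\in\mathcal Q]^3\leqslant\Big(\sum_{q\in\mathcal Q}e^{-nh^2(s,q)}\Big)^2\,e^{\,n\chi^2(s,t)}. \tag{4}$$

The sum is the bound that one would get if $s$ belonged to $\mathcal M_\eta$. The discretization enters through a single factor, which does not depend on $q$.

## 4 The performance of the discretized MLE

The hypotheses are those of Birgé (2018).

**Assumption 1.** *There are a mapping $\pi_\eta:\mathcal M\to\mathcal M_\eta$ and numbers $A,b,D,a$ satisfying*

$$A>\sqrt2,\quad b\geqslant(A\sqrt2)\vee4,\quad D\geqslant1/2,\quad a=1-A\sqrt2/b,\quad an\eta^2\geqslant2D,$$

*for which*

*i) $h(p,\pi_\eta(p))\leqslant\eta$ for all $p\in\mathcal M$;*

*ii) $\chi^2(p,\pi_\eta(p))\leqslant A^2\eta^2$ for all $p\in\mathcal M$;*

*iii) $|\{q\in\mathcal M_\eta\mid h(p,q)<x\eta\}|\leqslant\exp[x^2D]$ for all $p\in\mathcal M_\eta$ and $x\geqslant b$.*

**Theorem 1.** *Under Assumption 1, for any $p^\star\in\mathcal M$ and any MLE $\widehat p_n$ on $\mathcal M_\eta$,*

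$$\mathbb P\left[h(\widehat p_n,p^\star)\geqslant(z+1)\eta\right]<\exp\left[-z^2an\eta^2/3\right]\quad\text{for all }z\geqslant\sqrt3\,b/2, \tag{5}$$

*and $\mathbb E\left[h^2(\widehat p_n,p^\star)\right]\leqslant2b^2\eta^2$. If, moreover, $z\geqslant b-2$, then (5) holds with $a$ replaced by $1$.*

The original statement has an extra factor $C_0\in(1,1.32)$ on the right-hand side of (5), and an unspecified $C(a,b)$ in place of $2b^2$.

From now on we fix $z\geqslant\sqrt3\,b/2$ and set

$$t=\pi_\eta(s),\quad m=n\eta^2,\quad\varepsilon=1-a,\quad\xi_q=\frac{h^2(s,q)}{(z+1)^2\eta^2},\quad\mathcal Q=\{q\in\mathcal M_\eta\mid\xi_q\geqslant1\}.$$

The event in (5) is then $\{\widehat p_n\in\mathcal Q\}$. Since $A=\varepsilon b/\sqrt2>\sqrt2$, the conditions on the constants give

$$0<\varepsilon<1,\qquad m\geqslant am\geqslant2D\geqslant1,\qquad A^2\leqslant2\varepsilon^2z^2/3,\qquad\varepsilon z>\sqrt3,\qquad z>3. \tag{6}$$

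**Lemma 2.** *Let $\beta=b\vee(z+2)$ and $c\geqslant3am\beta^2/4$. Then $\sum_{q\in\mathcal Q}e^{-c\xi_q}\leqslant3\exp\left[am\beta^2/2-c\right]$.*

*Proof.* Let $H=am\beta^2/2$, so that $D\beta^2\leqslant H\leqslant2c/3$. If $\xi\geqslant1$ and $\xi_q<\xi$, then (i) gives $h(t,q)<\eta+\sqrt\xi\,(z+1)\eta\leqslant\sqrt\xi\,\beta\eta$. By (iii), there are at most $e^{H\xi}$ such points $q$. Therefore

$$\sum_{q\in\mathcal Q}e^{-c\xi_q}=\int_1^{+\infty}ce^{-c\xi}\,\big|\{q\in\mathcal Q\mid\xi_q<\xi\}\big|\,d\xi\leqslant\frac c{c-H}\,e^{H-c}\leqslant3e^{H-c}.\qquad\square$$

*Proof of Theorem 1.* Suppose that $z\geqslant b-2$, so that $\beta=z+2$. By (6), both $a\beta$ and $3\beta/4$ are at most $z+1$, so Lemma 2 applies with $c=m(z+1)^2$. Since $c\xi_q=nh^2(s,q)$, we get from (4) and (ii)

$$\mathbb P[\widehat p_n\in\mathcal Q]^3\leqslant9\exp\Big(m\big[A^2+a(z+2)^2-2(z+1)^2\big]\Big).$$

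The bracket equals $-z^2+A^2+2-\varepsilon(z+2)^2$. This is less than $-z^2-4$, because $A^2\leqslant\varepsilon z^2$ and $4\varepsilon z>6$. As $9e^{-4m}<1$, we obtain

$$\mathbb P[\widehat p_n\in\mathcal Q]<e^{-mz^2/3}.$$

The case $z<b-2$ is treated in Section 5.

For the risk, let $Y=(h(\widehat p_n,s)/\eta-1)_+$. By (5), $\mathbb P[Y^2\geqslant y]\leqslant e^{-y/3}$ for $y\geqslant3b^2/4\geqslant12$. Hence $\mathbb E[Y^2]\leqslant3b^2/4+3e^{-4}$ and $\mathbb E[h^2(\widehat p_n,s)]\leqslant2\eta^2(1+\mathbb E[Y^2])\leqslant2b^2\eta^2$. □

The case $z\geqslant b-2$ contains the range $z\geqslant b$ reached by the original argument, and it is already enough for a risk bound of the form $C(b)\eta^2$. It is the only case when $b\leqslant8+4\sqrt3\approx14.9$. This includes all the examples of Birgé (2018), in which $b$ is $4$, $5$ or $8$.

## 5 Additional proof: the range $\sqrt3\,b/2\leqslant z<b-2$

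In this range the power $2/3$ in (4) loses too much when $a$ is close to $1$. We therefore apply Lemma 1 with exponents that depend on $a$.

**Choice of the functions.** Let

$$\varphi=\sqrt w-2\sqrt s+\sqrt t=\big(w^{1/4}-t^{1/4}\big)^2,\qquad k=3/\varepsilon,\qquad\gamma=k/2-1>0,$$

and define

$$v=w+\gamma\varphi\sqrt w,\qquad r_q=(\sqrt q-\gamma\varphi)^2+\gamma\varphi\sqrt w,\qquad f_q=\frac{2\gamma\sqrt{qw}+r_q+\sqrt{qs}}{k}.$$

The Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$r_qv\geqslant\left[(\sqrt q-\gamma\varphi)\sqrt w+\gamma\varphi\sqrt w\right]^2=qw.$$

By the arithmetic-geometric mean inequality with weights $2\gamma,1,1$, and since $v\geqslant w$, we have on $\{s>0\}$

$$f_q^{\,k}\,v^{3/2}\geqslant(qw)^\gamma\,(r_qv)\,\sqrt{qsw}\geqslant(qw)^{\gamma+3/2}\sqrt s=s^{k+3/2}(q/t)^{\gamma+3/2}.$$

Thus (2) holds with $l=3/2$.

**Their integrals.** Let $d=h(s,t)\leqslant\eta$ and $I=\int\varphi\sqrt w$. From $0\leqslant\varphi\leqslant\sqrt w+\sqrt t\leqslant(w^{1/4}+t^{1/4})^2$ we get

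$$\varphi^2\leqslant\varphi\,(\sqrt w+\sqrt t)\leqslant(\sqrt w-\sqrt t)^2=w-2s+t .$$

Since $\varphi\sqrt t=(\sqrt s-\sqrt t)^2$, integration and (ii) give

$$\int\varphi^2\leqslant I+2d^2\leqslant A^2\eta^2. \tag{7}$$

Expanding the square in $r_q$ yields

$$kf_q=2\gamma\sqrt q\,(2\sqrt s-\sqrt t)+q+\sqrt{qs}+\gamma^2\varphi^2+\gamma\varphi\sqrt w,$$

hence

$$k\Big(\int f_q-1\Big)=2\gamma\left[h^2(t,q)-2h^2(s,q)\right]-h^2(s,q)+\gamma^2\int\varphi^2+\gamma I.$$

For $q\in\mathcal Q$, the triangle inequality $h(t,q)\leqslant h(s,q)+d$ and the bound $d\leqslant\sqrt{\xi_q}\,\eta$ show that

$$h^2(t,q)-2h^2(s,q)\leqslant2d^2-[h(s,q)-d]^2\leqslant2d^2-\xi_qz^2\eta^2.$$

Also $h^2(s,q)\geqslant\xi_q(z^2+2z)\eta^2$. Consequently,

$$n\Big(\int f_q-1\Big)\leqslant\frac{nK}k-c\,\xi_q, \tag{8}$$

where

$$K=\gamma^2\int\varphi^2+\gamma I+4\gamma d^2\qquad\text{and}\qquad c=\frac mk\left[(k-1)z^2+2z\right].$$

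Next, $\int v-1\leqslant A^2\eta^2+\gamma I$, and $A^2\leqslant6z^2/k^2$ by (6). Together with (7), this gives

$$K+\frac32\Big(\int v-1\Big)\leqslant\Big(\gamma^2+\frac{5\gamma}2+\frac32\Big)A^2\eta^2=\frac{k(k+1)}4A^2\eta^2\leqslant\frac{3+\varepsilon}2\,z^2\eta^2. \tag{9}$$

**Conclusion.** Here $\beta^2=b^2\leqslant4z^2/3$ and $c\geqslant(1-\varepsilon/3)mz^2\geqslant amz^2$, so Lemma 2 applies. Combining it with (3), (8) and (9), we obtain

$$\mathbb P[\widehat p_n\in\mathcal Q]^{k+3/2}\leqslant3^ke^{-2mz}\exp\left(mz^2\left[\frac{2ak}3-(k-1)+\frac{3+\varepsilon}2\right]\right).$$

Since $k=ak+3$, the bracket is exactly $-(k+3/2)\,a/3$. Finally, $k<\sqrt3\,z$ and $m\geqslant1$ by (6), while $\sqrt3\log3<2$. Hence $3^ke^{-2mz}<1$, and (5) follows. □

## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37(4):1034–1054.

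Birgé, L. (2018). About the discretized Maximum Likelihood Estimator. Version of October 9, 2018. See also HAL, hal-03913351.

Brinda, W. D. and Klusowski, J. M. (2018). Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory*, 11(1):3–18.

Shamai, S. and Sason, I. (2002). Variations on the Gallager bounds, connections, and applications. *IEEE Trans. Inform. Theory*, 48(12):3029–3051.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23(2):339–362.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34(5):2180–2210.
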